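# The Worst-Case False Coverage Rate of CAP under Symmetric Selection Is the Chow–Robbins Value

Claude

*Autonomous unpublished manuscript*

## Abstract

The CAP algorithm of Bao, Huo, Ren and Zou reports conformal prediction intervals for points selected from a data stream. For selection rules that are symmetric in the past data, its swap pick gives exact selection-conditional coverage, but its false coverage-statement rate (FCR) has been bounded only under stability conditions. We determine the worst case. At nominal level $\alpha$, the supremum of the FCR over symmetric rules equals the value of the Chow–Robbins game, in which a player tosses a coin of bias $\alpha$, stops at will, and receives the proportion of heads. This value is $\alpha\log(1/\alpha)+O(\alpha)$ for small $\alpha$ and $0.79295\ldots$ for $\alpha=1/2$. It is approached with i.i.d. data by rules that select between two symmetric thresholds. The same identity holds for every bounded monotone error criterion. A single threshold already gives an FCR above $25\%$ at nominal level $10\%$. On the other hand, CAP is asymptotically valid for every symmetric rule whose number of selections diverges.

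## 1 Introduction

Conformal inference equips any prediction model with prediction intervals (PIs) that are valid under exchangeability (Vovk et al., 2005). In sequential screening, a PI is needed only for the units that pass a selection rule. That rule is often learned from the stream, so the calibration has to account for it.

Let $Z_i=(X_i,Y_i)$, $i\ge -n$, be feature–label pairs, of which the first $n$ are available at the outset. At time $t\ge0$ the analyst sees $X_t$ and all earlier pairs, and makes a decision $S_t\in\{0,1\}$. If $S_t=1$, she reports a PI $\mathcal I_t$. Write $E_t=S_t\mathbb 1\{Y_t\notin\mathcal I_t\}$ and $N_T=\sum_{t=0}^TS_t$. The false coverage proportion and rate (Benjamini and Yekutieli, 2005; Weinstein and Ramdas, 2020) are

$$
\mathrm{FCP}(T)=\frac{\sum_{t=0}^TE_t}{1\vee N_T},\qquad \mathrm{FCR}(T)=\mathbb E\,\mathrm{FCP}(T).
$$

A different requirement is selection-conditional coverage (SCC), namely $\mathbb P(Y_t\in\mathcal I_t\mid S_t=1)\ge1-\alpha$ for each $t$.

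Bao et al. (2024b) introduced Calibration after Adaptive Pick (CAP). When selection uses a symmetric threshold, CAP calibrates on those past points that would be selected if they traded places with the current one. This gives exact SCC. For the FCR, their Theorem 5 assumes a bounded score density and a bound $\sigma_t$ on the sensitivity of the threshold to one observation. It is informative when the number of selections is much larger than $\sum_{t<T}\sigma_t+\log(T+n)$.

That bound does not say whether the FCR can actually exceed $\alpha$, or whether it can approach one. We therefore ask:

> *How large can the FCR of CAP be if the selection rule is only known to be symmetric?*

### 1.1 Our approach: reading the reported intervals backward

Let $\xi_1,\xi_2,\ldots$ be independent Bernoulli$(\alpha)$ variables, with $\alpha\in(0,1)$. The value of the Chow–Robbins game (Chow and Robbins, 1965) is

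$$
v(\alpha)=\sup_{\tau\ge1}\ \mathbb E\Big[\frac{\xi_1+\cdots+\xi_\tau}{\tau}\Big],
$$

where $\tau$ ranges over bounded stopping times. Allowing all finite stopping times gives the same value, by bounded convergence.

List the miscoverage indicators of CAP from the latest report to the earliest. In this order, each has conditional probability at most $\alpha$ of being one, and the selection rule decides where the list ends. The rule is thus playing the Chow–Robbins game in reversed time.

It may seem unable to play well, since it must decide when to begin reporting before the later errors occur. Our main construction removes this obstacle. It makes the later errors predictable from the unordered past, while SCC continues to hold at every time.

Our contributions are as follows.

1. The worst-case FCR over symmetric rules is exactly $v(\alpha)$. More generally, the worst case of every bounded monotone error criterion is the value of the corresponding stopping problem.
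2. For the one-sided thresholds of Bao et al., an explicit rule has FCR arbitrarily close to $\alpha\log(1/\alpha)/(1-\alpha)$. This exceeds $\alpha$ at every level and is within $\alpha$ of $v(\alpha)$. Running sample quantiles, by contrast, give exact FCR control.
3. Every symmetric rule satisfies $\limsup_T\mathrm{FCR}(T)\le\alpha$ when $N_T\to\infty$ in probability, at a rate of optimal order in the number of selections. No stability or density condition is needed.
4. There is no almost sure counterpart. For one symmetric rule, $N_T\to\infty$ and $\limsup_T\mathrm{FCP}(T)=1$ with probability one.

Table 1 shows the size of the effect at common levels.

**Table 1.** Bounds on the worst-case FCR from Theorem 3 and Corollary 1, rounded outward.

| Nominal level $\alpha$ | 0.01 | 0.05 | 0.10 | 0.20 |
|---|---|---|---|---|
| Exceeded by a one-sided threshold | 0.046 | 0.157 | 0.255 | 0.402 |
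| Exceeded by no symmetric rule | 0.057 | 0.200 | 0.331 | 0.522 |

### 1.2 Outline

Section 2 recalls the algorithm and discusses earlier work. Section 3 determines the worst case, Section 4 treats one-sided thresholds, and Section 5 studies long-run behavior. Section 6 concludes. All proofs are in the Appendix.

## 2 Online selective conformal prediction with symmetric rules

### 2.1 Structure of the swap pick

Fix a prediction model $\widehat\mu$ and a selection score $V$. Put $R_i=|Y_i-\widehat\mu(X_i)|$ and $V_i=V(X_i)$. Except in Section 3.1, the holdout set at time $t$ is the full history $\mathcal H_t=\{-n,\ldots,t-1\}$.

**Definition 1.** A selection rule is *symmetric* if $S_t=\pi_t(X_t;\{X_i\}_{i\in\mathcal H_t})$, where each $\pi_t$ is a measurable $\{0,1\}$-valued function that ignores the order of its second argument. It is a *one-sided threshold rule* if $S_t=\mathbb 1\{V_t\le\mathcal A_t\}$, and a *two-sided threshold rule* if $S_t=\mathbb 1\{\mathcal A_t^-<V_t\le\mathcal A_t^+\}$. Here $\mathcal A_t$ and $\mathcal A_t^\pm$ are symmetric functions of $\{V_i\}_{i\in\mathcal H_t}$.

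When $S_t=1$, CAP picks the calibration set

$$
\widehat{\mathcal C}_t=\big\{s\in\mathcal H_t:\ \pi_t(X_s;\{X_i\}_{i\le t,\,i\ne s})=1\big\}. \tag{1}
$$

It reports the closed interval $\mathcal I_t=\widehat\mu(X_t)\pm q_t$, where $q_t$ is the $\lceil(1-\alpha)(|\widehat{\mathcal C}_t|+1)\rceil$-th smallest picked residual. If there are too few picked residuals, $q_t=\infty$. For one-sided thresholds this is the procedure in Section 4 of Bao et al. (2024b). For general symmetric rules, (1) is the reference set of Jin and Ren (2025), formed at each time.

**Definition 2.** The *error record* $\Omega_T$ is the binary word that lists $E_t$ over the selected times $t\le T$, latest first. A function $f$ on finite binary words is *monotone* if changing a $0$ to a $1$ never decreases it.

The record has length $N_T$, and $\mathrm{FCP}(T)$ is its proportion of ones, taken to be zero for the empty word. For a bounded stopping time $\tau\ge0$ of the natural filtration of $(\xi_j)$, write $\xi^\tau=(\xi_1,\ldots,\xi_\tau)$.

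### 2.2 Related work

Bao et al. (2024a) studied calibration on selected data in the offline setting. The swap construction is due, independently, to Bao et al. (2024b) and Jin and Ren (2025). Jin and Ren also showed by an offline example that SCC does not imply FCR control. Sale and Ramdas (2025) gave exact guarantees for decision-driven rules, which see the past only through earlier decisions. Zheng and Jin (2026) obtained SCC for asymmetric rules by calibrating over permutations. Their FCR guarantee conditions on the selection trajectory and requires additional conditional independence. Humbert et al. (2025) bound the FCP pathwise by adjusting the PIs in response to past errors. To our knowledge, none of these works determines the worst case of the online swap pick. Table 2 compares the closest guarantees.

Our upper bound adapts the time reversal by which Vovk (2002) analyzed the errors of online conformal prediction without selection. The main new ingredient is the converse, which realizes any bounded stopping rule by a symmetric selection rule.

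The stopping problem itself was studied by Chow and Robbins (1965), Dvoretzky (1967) and Shepp (1969). No closed form for its value is known. Häggström and Wästlund (2013) proved that $0.792953<v(1/2)<0.792956$.

**Table 2.** Online FCR guarantees with a picked calibration set.

| Reference | Selection rules | Guarantee |
|---|---|---|
| Bao et al. (2024b); Sale and Ramdas (2025) | Decision-driven | $\mathrm{FCR}\le\alpha$ |
| Bao et al. (2024b) | Stable symmetric thresholds, sample quantiles | $\alpha$ plus a remainder |
| This paper | All symmetric rules | Supremum $v(\alpha)$; asymptotically at most $\alpha$ |
| This paper | Sample quantiles | $\mathrm{FCR}\le\alpha$ |

## 3 CAP for arbitrary symmetric selection

### 3.1 Warm-up: fixed holdout set

Suppose first that selection and calibration both use $\mathcal H_0$ at all times. Then exact SCC places no limit on the FCR.

**Proposition 1.** *Let $n+1\ge1/\alpha$. With the fixed holdout set, the supremum of $\mathrm{FCR}(T)$ over horizons, i.i.d. laws and one-sided threshold rules is $1$.*

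In the example, a rare point is always miscovered when it arrives online. The same point triggers many covered selections when it lies in the holdout set. SCC pools these two situations, whereas the FCR is dominated by the first. With a full holdout set, every online point eventually joins the holdout set, and this limits the damage.

### 3.2 Full holdout set

The first theorem compares the error record with a stopped sequence of coin tosses.

**Theorem 1.** *Let $Z_{-n},\ldots,Z_T$ be exchangeable and let the selection rule be symmetric. For every bounded monotone $f$,*

$$
\mathbb Ef(\Omega_T)\le\sup_\tau\mathbb Ef(\xi^\tau),
$$

*where the supremum is over bounded stopping times.*

The second shows that the comparison loses nothing.

**Theorem 2.** *Let the $X_i$ be i.i.d. uniform on $(0,1)$, with $Y_i=X_i$, $\widehat\mu=0$ and $V(x)=x$. Fix a bounded stopping time $\tau$ and $\varepsilon>0$. For every sufficiently large $n$, there are a horizon $T$ and a two-sided threshold rule such that the laws of $\Omega_T$ and $\xi^\tau$ are within $\varepsilon$ in total variation.*

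Together they give the exact worst case of every bounded monotone criterion, including the exceedance probability $\mathbb P(\mathrm{FCP}(T)\ge x)$. For the FCR we obtain the following.

**Corollary 1.** *Taking the supremum over $n$, $T$, exchangeable laws and symmetric rules,*

$$
\sup\mathrm{FCR}(T)=v(\alpha).
$$

*The supremum is unchanged if we restrict to i.i.d. data and two-sided threshold rules. Moreover,*

$$
\frac{\alpha\log(1/\alpha)}{1-\alpha}\le v(\alpha)\le\alpha+\alpha\log(1/\alpha). \tag{2}
$$

Thus CAP at nominal level $\beta$ controls the FCR at $\alpha$ for all symmetric rules if and only if $v(\beta)\le\alpha$. For a $10\%$ target, (2) shows that $\beta=2\%$ suffices and $\beta=3\%$ does not.

**Remark 1.** The construction behind Theorem 2 uses the coupon collector. Take many short bins and select a point when it fills the last empty one. The swap pick then consists of the points that are alone in their bins. These bins form a large uniformly random subset, so the position of the empty bin reveals in advance whether the PI will miss. We use many families of bins, completed on widely separated time scales. Early decisions can then read the errors of later ones and follow $\tau$.

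**Remark 2.** The proof of Theorem 1 applies to any fixed nonconformity score. It also covers symmetric rules that use past labels, provided that one reports the prediction set of Jin and Ren (2025), which recomputes (1) for each candidate label.

## 4 CAP for one-sided thresholds

A single threshold can implement the strategy of stopping at the first head. For $\Lambda>1$, define

$$
P_t=\Lambda\prod_{i=-n}^{t}\min\{V_i/\alpha,1\},\qquad
a(p)=\begin{cases}\alpha/p,&p>1,\\ p,&\alpha\le p\le1,\\ 0,&p<\alpha,\end{cases}
$$

with $P_{-n-1}=\Lambda$, and select according to

$$
S_t=\mathbb 1\{V_t\le a(P_{t-1})\}. \tag{3}
$$

The threshold depends on the past only through a running product, so it is symmetric.

**Theorem 3.** *Let the $X_i$ be i.i.d. uniform on $(0,1)$, with $Y_i=1-X_i$, $\widehat\mu=0$ and $V(x)=x$. Fix $n\ge0$ and $\varepsilon>0$. There is a $\Lambda$ such that, for all sufficiently large $T$, CAP with rule (3) has the following properties.*

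1. *With probability at least $1-\varepsilon$, some PI is reported, the first one misses, and all later ones cover.*
2. *$\displaystyle\Big|\mathrm{FCR}(T)-\frac{\alpha\log(1/\alpha)}{1-\alpha}\Big|\le\varepsilon$.*

Since $\log(1/\alpha)>1-\alpha$, exact FCR control fails at every level within the class studied by Bao et al. The remainder in their Theorem 5 therefore cannot be removed. By (2), the worst case over one-sided thresholds is within $\alpha$ of $v(\alpha)$, and it equals $\alpha\log(1/\alpha)+O(\alpha)$ as $\alpha\to0$.

Sample quantiles behave differently. Bao et al. prove exact control for them with a fixed holdout set, and approximate control with the full holdout set. In the latter case no remainder is needed either.

**Proposition 2.** *Let the data be exchangeable, with almost surely distinct scores. Let $\mathcal A_t$ be the $k_t$-th smallest of $\{V_i\}_{i\in\mathcal H_t}$, where $k_t$ is deterministic. Then $\mathrm{FCR}(T)\le\alpha$ for every $T$.*

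## 5 CAP without stability conditions

Optional stopping gains little once many coins have been tossed. Theorem 1 turns this into a guarantee that depends only on the number of selections.

**Theorem 4.** *In the setting of Theorem 1, put $\kappa_T=\mathbb E[\mathbb 1\{N_T\ge1\}/(1\vee N_T)]$. Then*

$$
\mathrm{FCR}(T)\le\alpha+\sqrt{\kappa_T/2},
$$

*and for all $k\ge1$ and $x>0$,*

$$
\mathbb P\big(\mathrm{FCP}(T)\ge\alpha+x,\ N_T\ge k\big)\le e^{-2kx^2}.
$$

*For each fixed $\alpha$, the term $\sqrt{\kappa_T/2}$ cannot be replaced by one of order $o(\sqrt{\kappa_T})$ as $\kappa_T\to0$.*

In particular, $\limsup_T\mathrm{FCR}(T)\le\alpha$ whenever $N_T\to\infty$ in probability, however slowly. The bound of Bao et al. can still be the smaller one for very stable rules that select often.

Despite the exponential tail bound, the FCP need not settle down along a single stream.

**Corollary 2.** *For the data of Theorem 2 and any fixed $n$, there is a two-sided threshold rule such that, almost surely, $N_T\to\infty$ and $\limsup_T\mathrm{FCP}(T)=1$.*

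This rule has exact SCC at every time and satisfies $\limsup_T\mathrm{FCR}(T)\le\alpha$. Without selection such behavior is impossible, since $\limsup_T\mathrm{FCP}(T)\le\alpha$ almost surely (Vovk, 2002).

## 6 Conclusion

With the full holdout set, the worst-case errors of the swap pick are those of an optionally stopped sequence of coin tosses. This determines the worst-case FCR and the exact correction of the nominal level. It also shows that stability is unnecessary for asymptotic validity. Our extremal rules are designed for the purpose and use very long streams, so they do not suggest that common rules suffer comparable inflation.

Two questions remain. For one-sided thresholds we have determined the worst case only to within an additive $\alpha$, and we do not know whether it equals $v(\alpha)$. Our upper bounds also do not cover moving windows, where later decisions depend on the order of earlier observations.

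## Appendix A. Preliminaries

For a symmetric rule, define

$$
D_t=\big\{s\le t:\pi_t(X_s;\{X_i\}_{i\le t,\,i\ne s})=1\big\},\qquad
M_t=\big\{s\in D_t:\#\{i\in D_t:R_i\ge R_s\}\le\alpha|D_t|\big\}.
$$

The following lemma is the usual conformal counting argument, with a weight inserted.

**Lemma A.1.** *We have $S_t=\mathbb 1\{t\in D_t\}$ and $E_t=\mathbb 1\{t\in M_t\}$. Suppose the data are exchangeable, and let $h\ge0$ be a bounded function of the data that is invariant under permutations of $Z_{-n},\ldots,Z_t$. Then*

$$
\mathbb E[h\,(E_t-\alpha S_t)]\le0.
$$

*Proof.* The first identity is the definition of $S_t$. If $S_t=1$, then $D_t=\widehat{\mathcal C}_t\cup\{t\}$. The PI misses exactly when at least $(1-\alpha)|D_t|$ picked residuals are strictly smaller than $R_t$. This is equivalent to $t\in M_t$.

Next, $|M_t|\le\alpha|D_t|$. Indeed, if $M_t$ is nonempty and $s$ is a member with the smallest residual, then $M_t\subseteq\{i\in D_t:R_i\ge R_s\}$.

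Permuting $Z_{-n},\ldots,Z_t$ permutes $D_t$ and $M_t$ accordingly and leaves $h$ unchanged. Hence

$$
\mathbb E[h(E_t-\alpha S_t)]=\frac{\mathbb E[h(|M_t|-\alpha|D_t|)]}{n+t+1}\le0.\qquad\square
$$

The two identities also show that $(S_u,E_u)$ is invariant under permutations of $Z_{-n},\ldots,Z_{u-1}$.

## Appendix B. Proofs for arbitrary symmetric selection

### B.1 Proof of Proposition 1

Use the data of Theorem 3 and fix $\theta\in(0,1)$. Let the threshold be $\theta$ if every holdout score exceeds $\theta$, and $1$ otherwise.

Suppose all $n$ initial scores exceed $\theta$. Every selected point then has $X_t\le\theta$. Swapping it into the holdout set raises the threshold to $1$, so all $n$ points are picked. Their residuals are smaller than $R_t$, and $\lceil(1-\alpha)(n+1)\rceil\le n$. Thus every reported PI misses, and

$$
\mathrm{FCR}(T)\ge(1-\theta)^n\{1-(1-\theta)^{T+1}\}.
$$

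Let $T\to\infty$ and then $\theta\to0$. $\square$

### B.2 Proof of Theorem 1

Write concatenation of words as juxtaposition, and define $g(\omega)=\sup_\tau\mathbb Ef(\omega\xi^\tau)$. This function is bounded and satisfies

$$
g(\omega)\ge f(\omega),\qquad g(\omega)\ge\alpha g(\omega1)+(1-\alpha)g(\omega0),\qquad g(\omega1)\ge g(\omega0). \tag{B.1}
$$

The first inequality takes $\tau=0$. The second tosses once and then follows a nearly optimal rule. The third is the monotonicity of $f$.

Let $W_t$ be the record of the selected times in $\{t,\ldots,T\}$, latest first. Then $W_{T+1}=\varnothing$ and $W_0=\Omega_T$. Also $W_t=W_{t+1}$ if $S_t=0$, and $W_t=W_{t+1}E_t$ if $S_t=1$.

Put $h_t=g(W_{t+1}1)-g(W_{t+1}0)$. By (B.1), $h_t\ge0$ and $g(W_{t+1}0)-g(W_{t+1})\le-\alpha h_t$. Therefore

$$
g(W_t)-g(W_{t+1})=S_t\{g(W_{t+1}0)-g(W_{t+1})\}+E_th_t\le h_t(E_t-\alpha S_t).
$$

The word $W_{t+1}$ is a function of $(S_u,E_u)_{u>t}$, so $h_t$ is invariant under permutations of $Z_{-n},\ldots,Z_t$. Lemma A.1 gives $\mathbb Eg(W_t)\le\mathbb Eg(W_{t+1})$. Iterating,

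$$
\mathbb Ef(\Omega_T)\le\mathbb Eg(W_0)\le g(\varnothing)=\sup_\tau\mathbb Ef(\xi^\tau).\qquad\square
$$

### B.3 Proof of Theorem 2

Suppose $\tau\le K$. Call a word $\omega$ of length $k$ *open* if $\tau>k$ on the event $(\xi_1,\ldots,\xi_k)=\omega$. Prefixes of open words are open, and $\xi^\tau$ is the shortest prefix of $(\xi_j)$ that is not open.

**Step 1: the rule.** Let $J\ge2$ be a large integer and put $\delta=J^{-2/3}$. Choose integers $m_1<\cdots<m_J$ such that $\lambda_j=\log(m_j/\delta)$ satisfy

$$
\delta\lambda_1e^{-J}\ge2J^8,\qquad \lambda_{j+1}\ge J^2\lambda_j. \tag{B.2}
$$

In particular, $m_j=\delta e^{\lambda_j}\ge\delta\lambda_j\ge2J^8$.

For $n>\sum_jm_j\lambda_j$, place disjoint intervals of the form $(c,c']$, called *bins*, in $(0,1)$. *Level* $j$ consists of $m_j$ bins of length $\lambda_j/n$, numbered from left to right. Bin $b$ of level $j$ carries the *mark*

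$$
\mathbb 1\Big\{\frac{m_j-b}{m_j-1}\le\alpha\Big\}.
$$

A level is *ready* for a sample if exactly one of its bins contains no sample point. The mark of a ready level is the mark of that bin.

Set $t_j=\lceil nJ/\lambda_j\rceil$ for $j\le J$, $t_{J+1}=0$ and $T=t_1-1$. *Window* $j$ is the set of times $\{t_{j+1},\ldots,t_j-1\}$. For large $n$ all windows are nonempty. Window $J$ comes first and window $1$ comes last.

At a time $t$ in window $j$, the rule examines the sample $\{X_i\}_{i\in\mathcal H_t}$. It lists the marks of the ready levels among $1,\ldots,j-1$, in increasing order of level. If this word is open and level $j$ is ready, it selects $X_t$ exactly when $X_t$ lies in the empty bin of level $j$. Otherwise it selects nothing. This is a two-sided threshold rule.

**Step 2: the calibration set.** Regard $(X_i)_{i\ge-n}$ as an infinite sequence. Let $\nu_j$ be the first index at which all bins of level $j$ have been occupied, and let $B_j$ be the number of the bin containing $X_{\nu_j}$. Let $\Sigma_j\ni B_j$ be the set of level-$j$ bins that contain exactly one of $X_{-n},\ldots,X_{\nu_j}$. These objects do not depend on the rule.

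A selection in window $j$ can occur only at $t=\nu_j$. Suppose it does. Deleting $X_s$ from $X_{-n},\ldots,X_t$ leaves level $j$ ready exactly when $X_s$ is alone in a level-$j$ bin. In that case $X_s$ lies in the vacated bin, and the other levels are unaffected. Hence $D_t$ indexes precisely the points in the bins of $\Sigma_j$. Since $R_i=X_i$, Lemma A.1 gives

$$
E_t=e_j:=\mathbb 1\big\{\#\{b\in\Sigma_j:b\ge B_j\}\le\alpha|\Sigma_j|\big\}. \tag{B.3}
$$

**Step 3: occupancy.** Let $\mathcal L$ be the set of levels that are ready for the initial sample. Consider four events.

- $\mathcal G_1$: no level has two or more initially empty bins.
- $\mathcal G_2$: $|\mathcal L|\ge K$.
- $\mathcal G_3$: for each $j$, every initially empty bin of level $j$ receives its first point in window $j$.
- $\mathcal G_4$: for each $j$, at least $J^8$ bins of level $j$ contain exactly one initial point and receive no point at times $0,\ldots,t_j-1$.

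These events depend only on how many points each bin receives in the initial sample and in each window. Keep $J$ and the $m_j$ fixed and let $n\to\infty$. By the Poisson limit for multinomial vectors, these finitely many counts converge jointly, in total variation, to independent Poisson variables.

In the limit, a level-$j$ bin has mean count $\lambda_j$ in the initial sample and mean count $J$ at times $0,\ldots,t_j-1$. Its mean count at online times before window $j$ is at most $1/J$, by (B.2). It is initially empty with probability $e^{-\lambda_j}=\delta/m_j$. The limiting failure probabilities are bounded as follows.

- For $\mathcal G_1$, a union bound over pairs of bins gives $J\delta^2/2=J^{-1/3}/2$.
- For $\mathcal G_2$, the levels are ready independently, with probabilities $\delta(1-\delta/m_j)^{m_j-1}\ge\delta(1-\delta)$. This gives $\mathbb P\{\mathrm{Bin}(J,\delta(1-\delta))<K\}$, which tends to zero as $J\to\infty$ because $J\delta\to\infty$.
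- For $\mathcal G_3$, a union bound over bins gives $J\delta(1/J+e^{-J})\le2\delta$.
- For $\mathcal G_4$, the number of qualifying level-$j$ bins is binomial with mean $\delta\lambda_je^{-J}\ge2J^8$. Chebyshev's inequality and a union bound give $2J^{-7}$.

Thus there are numbers $\eta_J\to0$ such that

$$
\limsup_{n\to\infty}\mathbb P\big((\mathcal G_1\cap\cdots\cap\mathcal G_4)^c\big)\le\eta_J. \tag{B.4}
$$

**Step 4: the marks predict the errors.** This step holds for finite $n$. Let $\beta_j$ be the mark of bin $B_j$.

Permuting the bins of any one level by translations preserves the law of the data. It also preserves $\mathcal L$ and all the sizes $|\Sigma_j|$. Conditionally on these quantities, the pairs $(B_j,\Sigma_j)$ are therefore independent. Each is uniform among the pairs $(b,\Sigma)$ with $b\in\Sigma$ and $\Sigma$ of the given size.

Condition on $|\Sigma_j|=d+1$ with $d\ge J^8$, and put

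$$
U=\frac{m_j-B_j}{m_j-1},\qquad H=\#\{b\in\Sigma_j:b>B_j\},\qquad p=\frac{1+H}{d+1}.
$$

Then $\beta_j=\mathbb 1\{U\le\alpha\}$ and $e_j=\mathbb 1\{p\le\alpha\}$. Given $B_j$, the variable $H$ is hypergeometric, with mean $dU$ and variance at most $d/4$. Since $|p-H/d|\le1/d$,

$$
\mathbb E|p-U|\le\frac1d+\frac1{2\sqrt d}\le2J^{-4}.
$$

If $e_j\ne\beta_j$, then $|U-\alpha|\le|p-U|$. Markov's inequality and the uniformity of $B_j$ give, under the same conditioning,

$$
\mathbb P(e_j\ne\beta_j)\le\mathbb P(|p-U|>J^{-2})+\mathbb P(|U-\alpha|\le J^{-2})\le2J^{-2}+2J^{-2}+\frac1{m_j}\le5J^{-2}.
$$

Let $\mathcal G_5$ be the event that $e_j=\beta_j$ for every $j$ with $|\Sigma_j|>J^8$. We have shown that $\mathbb P(\mathcal G_5^c)\le5/J$.

**Step 5: the record.** Work on $\mathcal G_1\cap\cdots\cap\mathcal G_5$. A level outside $\mathcal L$ has no initially empty bin, so it is never ready. A level $i\in\mathcal L$ is ready, with mark $\beta_i$, until it is completed during window $i$. The word read throughout window $j$ is therefore $(\beta_i)_{i\in\mathcal L,\,i<j}$.

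It follows that window $j$ contains one selection if $j\in\mathcal L$ and this word is open, and none otherwise. When there is a selection, $\mathcal G_4$ gives $|\Sigma_j|\ge J^8+1$. Its error indicator is then $\beta_j$, by (B.3) and $\mathcal G_5$.

Windows with smaller indices come later in time. Hence $\Omega_T$ is the shortest prefix of $(\beta_j)_{j\in\mathcal L}$ that is not open. Such a prefix exists by $\mathcal G_2$.

By Step 4, the $\beta_j$ are mutually independent and independent of $\mathcal L$. Their success probabilities $(\lfloor\alpha(m_j-1)\rfloor+1)/m_j$ are within $1/m_j$ of $\alpha$. We may therefore couple them with i.i.d. Bernoulli$(\alpha)$ variables $\beta_j'$, independent of $\mathcal L$, so that all agree except with probability $\sum_j1/m_j\le J^{-7}$.

List $(\beta'_j)_{j\in\mathcal L}$ and continue with fresh tosses. This produces an i.i.d. Bernoulli$(\alpha)$ sequence $(\xi_k)$ for which, by (B.4),

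$$
\limsup_{n\to\infty}\mathbb P(\Omega_T\ne\xi^\tau)\le\eta_J+5/J+J^{-7}.
$$

Choose $J$ so that the right side is less than $\varepsilon$. $\square$

### B.4 Proof of Corollary 1

The proportion of ones is monotone and takes values in $[0,1]$. Theorem 1 gives $\mathrm{FCR}(T)\le v(\alpha)$, and Theorem 2 gives the matching lower bound on the supremum.

The bounds (2) are elementary. Stopping at the first head yields

$$
\sum_{k\ge1}\frac{\alpha(1-\alpha)^{k-1}}k=\frac{\alpha\log(1/\alpha)}{1-\alpha}. \tag{B.5}
$$

The averages $\bar\xi_k=k^{-1}\sum_{i\le k}\xi_i$ form a nonnegative reverse martingale. Doob's maximal inequality gives $\mathbb P(\sup_k\bar\xi_k>x)\le\alpha/x$, so

$$
v(\alpha)\le\mathbb E\sup_k\bar\xi_k\le\int_0^1\min\{1,\alpha/x\}\,dx=\alpha+\alpha\log(1/\alpha).\qquad\square
$$

## Appendix C. Proofs for one-sided thresholds

### C.1 Proof of Theorem 3

**Step 1: the calibration set.** For $x\in(0,1)$, $p>0$ and $p'=p\min\{x/\alpha,1\}$, we have

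$$
x\le a(p)\iff x\le p'\le1. \tag{C.1}
$$

There are three cases.

- If $p>1$, then $p'\le1$ means $x\le\alpha/p$, and in that case $p'=px/\alpha\ge x$.
- If $\alpha\le p\le1$, both sides hold for $x\le\alpha$, while $p'=p$ for $x>\alpha$.
- If $p<\alpha$, then $p'<x$ and both sides fail.

Since $P_t$ is symmetric in $X_{-n},\ldots,X_t$, (C.1) shows that $D_t=\{s\le t:X_s\le P_t\}$ at every selected time. Let $F_t$ be the empirical distribution function of $X_{-n},\ldots,X_t$. As $R_i=1-X_i$, Lemma A.1 gives

$$
E_t=S_t\,\mathbb 1\{F_t(X_t)\le\alpha F_t(P_t)\}. \tag{C.2}
$$

**Step 2: the number of selections.** Apply (3) at all indices $t\ge-n$, with no horizon. Let $L$ be the number of selected indices, and list them as $\nu_1<\nu_2<\cdots$.

The process $P_t$ changes only when $X_t<\alpha$. At these times the decrements $\log(\alpha/X_t)$ of $\log P_t$ are independent standard exponentials. The positive values of $\log(\Lambda/P_t)$ are therefore the points of a unit-rate Poisson process.

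By (C.1), $\nu_1$ is the first index with $P_t\le1$. Memorylessness shows that $P_{\nu_1}$ is uniform on $(0,1)$. Also,

$$
\mathbb P(P_{\nu_1-1}\le e^h)=1-e^{-h}\le h\qquad(0<h<\log\Lambda). \tag{C.3}
$$

Suppose a selection leaves the process at $p$. If $p<\alpha$, there are no more selections. If $p\in[\alpha,1]$, every unselected point exceeds $p\ge\alpha$, so the process stays at $p$ until the next selection. The next selected point is uniform on $(0,p)$. With probability $1-\alpha/p$ it leaves the state at $p$, and otherwise the new state is uniform on $(0,p)$.

If $p$ is uniform on $(\alpha,1)$, the density of the new state at $y\in(0,1)$ is thus

$$
\frac1{1-\alpha}\Big\{\Big(1-\frac\alpha y\Big)\mathbb 1\{y>\alpha\}+\int_{y\vee\alpha}^1\frac\alpha{p^2}\,dp\Big\}=1.
$$

By induction, $P_{\nu_k}$ is uniform given $L\ge k$. Consequently,

$$
\mathbb P(L=k)=\alpha(1-\alpha)^{k-1},\qquad k\ge1.
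$$

This description also shows that the joint law of $L$ and $(X_{\nu_k},P_{\nu_k})_{2\le k\le L}$ does not depend on $\Lambda$.

**Step 3: the errors.** Put $\Delta_k=X_{\nu_k}-\alpha P_{\nu_k}$. At the first selection,

$$
\Delta_1=-\alpha P_{\nu_1}\Big(1-\frac1{P_{\nu_1-1}}\Big)<0.
$$

At a later selection $t$, we have $X_t/P_t=(X_t\vee\alpha)/P_{t-1}>\alpha$ almost surely. Hence $\Delta_k>0$ for $2\le k\le L$.

There is a $\gamma>0$, independent of $\Lambda\ge e$, such that

$$
\mathbb P\Big(\min_{k\le L}|\Delta_k|\le\gamma\Big)\le\varepsilon/3.
$$

For $\Delta_1$, this follows from (C.3) and the uniformity of $P_{\nu_1}$. The remaining $\Delta_k$ are finitely many positive variables whose joint law does not depend on $\Lambda$.

As $\Lambda\to\infty$, we have $\nu_1\to\infty$ almost surely. By the Glivenko–Cantelli theorem, we can fix $\Lambda\ge e$ so that, with probability at least $1-\varepsilon/3$,

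$$
\nu_1\ge0\qquad\text{and}\qquad\sup_{t\ge\nu_1}\sup_{x\in[0,1]}|F_t(x)-x|<\gamma/2.
$$

Finally, $\mathbb P(\nu_L>T)\le\varepsilon/3$ for all large $T$.

Outside these three exceptional events, all selections occur in $\{0,\ldots,T\}$, and $F_t(X_t)-\alpha F_t(P_t)$ has the sign of $\Delta_k$ at $t=\nu_k$. By (C.2), the first PI misses and the others cover. Thus $\mathrm{FCP}(T)=1/L$ with probability at least $1-\varepsilon$. Both variables lie in $[0,1]$, and $\mathbb E[1/L]$ is given by (B.5). $\square$

### C.2 Proof of Proposition 2

Fix $t$, and put $N^-=\sum_{0\le u<t}S_u$ and $N^+=\sum_{t<u\le T}S_u$.

The count $N^-$ is a function of the relative order of $V_{-n},\ldots,V_{t-1}$. By exchangeability and the absence of ties, this order is independent of every statistic that is invariant under permutations of $Z_{-n},\ldots,Z_{t-1}$. The triple $(S_t,E_t,N^+)$ is such a statistic.

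Let $h(k)=\mathbb E[(N^-+1+k)^{-1}]$. Since $E_t-\alpha S_t$ vanishes when $S_t=0$,

$$
\mathbb E\Big[\frac{E_t-\alpha S_t}{1\vee N_T}\Big]
=\mathbb E\Big[\frac{E_t-\alpha S_t}{N^-+1+N^+}\Big]
=\mathbb E\big[h(N^+)(E_t-\alpha S_t)\big]\le0.
$$

The inequality is Lemma A.1, because $N^+$ is invariant under permutations of $Z_{-n},\ldots,Z_t$. Summing over $t$ gives $\mathrm{FCR}(T)\le\alpha\,\mathbb P(N_T\ge1)$. $\square$

## Appendix D. Proofs without stability conditions

### D.1 Proof of Theorem 4

We use the standard line-crossing argument; see Howard et al. (2020). Let $Q_j=\sum_{i\le j}(\xi_i-\alpha)$. By Hoeffding's lemma, $\exp(\theta Q_j-j\theta^2/8)$ is a nonnegative supermartingale starting at one. By Ville's inequality, it ever reaches $e^b$ with probability at most $e^{-b}$. Taking $\theta=8x$ and $\theta=4x$ gives, respectively, for $c,x>0$,

$$
\mathbb P(\exists j\ge1:Q_j\ge c+xj)\le e^{-8cx},\qquad
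\mathbb P(\exists j\ge k:Q_j\ge xj)\le e^{-2kx^2}. \tag{D.1}
$$

For a word $\omega$ of length $j\ge1$, let $f_c(\omega)=(\sum_i\omega_i-\alpha j-c)/j$, and set $f_c(\varnothing)=0$. This function is bounded and monotone. Theorem 1 and (D.1) give

$$
\mathbb Ef_c(\Omega_T)\le\mathbb E\sup_{j\ge1}\frac{(Q_j-c)^+}j\le\int_0^\infty e^{-8cx}dx=\frac1{8c}.
$$

Hence $\mathrm{FCR}(T)\le\alpha+c\kappa_T+1/(8c)$. Taking the infimum over $c>0$ proves the first bound.

For the second, apply Theorem 1 to the indicator that a word has length at least $k$ and proportion of ones at least $\alpha+x$. Then use the second inequality in (D.1).

For optimality, let $\tau=k$ if $\bar\xi_k>\alpha$, and $\tau=k'>k$ otherwise. As $k'\to\infty$,

$$
\mathbb E\bar\xi_\tau\to\alpha+\mathbb E(\bar\xi_k-\alpha)^+.
$$

By the central limit theorem and uniform integrability, $\mathbb E(\bar\xi_k-\alpha)^+\sim\sqrt{\alpha(1-\alpha)/(2\pi k)}$ as $k\to\infty$. Choose $k'$ large and apply Theorem 2 with $\varepsilon=1/k$. The resulting rules satisfy $\kappa_T\le2/k$ and

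$$
\mathrm{FCR}(T)-\alpha\ge(1-o(1))\sqrt{\frac{\alpha(1-\alpha)}{2\pi k}}.\qquad\square
$$

### D.2 Proof of Corollary 2

We build the rule in stages. Given $K_1,\ldots,K_{k-1}$, put $r_k=k(1+K_1+\cdots+K_{k-1})$. Choose $K_k$ so large that $K_k$ tosses contain a run of $r_k$ heads with probability at least $1-2^{-k}$. Let $\tau_k$ stop when the first such run is completed, or at $K_k$ if that comes sooner.

Start stage $k$ at a deterministic time after stage $k-1$ has ended. Take this time large enough for Theorem 2 to apply to $\tau_k$ with $\varepsilon=2^{-k}$, treating all earlier data as the initial sample. Use that theorem's rule during the stage, and select nothing between stages. The result is a two-sided threshold rule.

With probability at least $1-2^{1-k}$, stage $k$ makes between $r_k$ and $K_k$ reports and its record ends in $r_k$ ones. Since the record is listed latest first, the earliest $r_k$ reports of that stage all miss. By the Borel–Cantelli lemma, almost surely this happens for all large $k$. In particular, $N_T\to\infty$.

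Let $C<\infty$ be the total number of reports in the exceptional stages. For large $k$, the FCP at the $r_k$-th report of stage $k$ is at least

$$
\frac{r_k}{r_k+C+K_1+\cdots+K_{k-1}},
$$

which tends to one. $\square$
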